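# A short proof of the weighted ℓ¹ formulation of far field splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Far field splitting asks for the contributions of several separated sources to one observed far field. For the Helmholtz equation in the plane, Griesmaier and Sylvester characterized the far fields radiated from a ball, up to an arbitrarily small increase of the radius, by a weighted ℓ¹ condition on their Fourier coefficients. They deduced that a weighted ℓ¹ minimization problem has the true split as its unique solution, provided that the sources lie in known balls and the weights belong to larger concentric balls with disjoint closures. We give short proofs of both statements. Necessity of the ℓ¹ condition is Cauchy's estimate, sufficiency follows from the first term of the Bessel series, and uniqueness is obtained by continuing a Laplace transform once around a disk. The proof that the minimizer is the true split uses neither Bessel functions nor any theory of partial differential equations.

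Mathematics subject classifications (MSC2020): 35R30, (30D15)

Keywords: Inverse source problem, Helmholtz equation, far field splitting, basis pursuit, Laplace transform

Short title: A short proof for far field splitting

## 1 Introduction

A time-harmonic wave observed from far away does not determine its source. However, if the source is known to be distributed over several balls with disjoint closures, then the far field does determine the part that each ball contributes to it. Finding these parts is the *far field splitting* problem. Griesmaier, Hanke, and Sylvester [3] solved it numerically by a Galerkin scheme, and Griesmaier and Sylvester [4] recast it as a weighted ℓ¹ minimization problem.

The main result of [4] consists of two statements. The first, [4, Thm. 3.1], describes the far fields radiated from a ball by a weighted ℓ¹ norm. The second, [4, Prop. 4.1], says that minimizing a sum of such norms recovers the true split.

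The proof of the first statement in [4] goes through three lemmas, which draw on an upper bound for Bessel functions from [3] and on their asymptotics for large order. For the second statement, every admissible family of coefficients is converted into a family of sources, and uniqueness of the split is quoted from [10, Lemma 6]. That result rests on Rellich's lemma and unique continuation for the radiated waves. The later article [5] obtains stability estimates from uncertainty principles, but under quantitative conditions relating the number of Fourier modes to the distances between the sources. For the fact that disjoint sets cannot carry the same nonzero far field, it again relies on [10].

We prove both statements in full without introducing the radiated waves. Apart from a polynomial factor, the weights of [4] are the bounds that Cauchy's estimate gives for the Laurent coefficients of a function of exponential growth. In one direction, this shows that the true split is admissible. In the other, it reduces uniqueness to a linear independence lemma for holomorphic functions, which we prove directly. In particular, the splitting result no longer depends on a construction of sources. That construction is still needed for the converse half of the characterization. There we keep the termwise estimate of [4], but replace the Bessel asymptotics by the alternating series test.

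The tools are classical. The link between the size of a source and the exponential type of functions associated with its far field goes back at least to Müller [8]. Kusiak and Sylvester [6] expressed it through the decay of Fourier coefficients, and Kyurkchan, Sternin, and Shatalov [7] survey the related theory of analytic continuation of wave fields. For entire functions, our independence lemma follows from Pólya's theory of the Borel transform ([9], see also [1, Ch. 5]), and our proof adapts that idea. A far field is in general also singular at the origin of the complex plane. This produces a logarithm in the transform, and the coefficient of the logarithm isolates one component of the sum. Continuation through the connected exterior of the balls is common to our argument and the one based on Rellich's lemma.

Section 2 fixes the notation, Section 3 contains the ℓ¹ characterization, and Section 4 treats the minimization problem. The narrow box principle and the numerical algorithms of [4] are not discussed.

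## 2 Far field patterns and their Fourier coefficients

Fix a wave number $\kappa>0$, and write $B_r(z)$ for the open ball in $\mathbb R^2$ with center $z$ and radius $r$. Functions on a ball are extended by zero. The *far field pattern* radiated by a compactly supported source $f\in L^1(\mathbb R^2)$ is

$$
u^\infty(\hat x)=(\mathcal Ff)(\hat x)=\int_{\mathbb R^2}e^{-i\kappa\hat x\cdot y}f(y)\,dy,\qquad \hat x=(\cos t,\sin t)\in S^1. \tag{2.1}
$$

Its Fourier coefficients $a=(a_n)_{n\in\mathbb Z}$ are normalized by $u^\infty=\sum_n a_ne^{int}$.

The shifted source $f(\cdot+z)$ radiates $e^{i\kappa\hat x\cdot z}u^\infty$. We denote by $T_z:\ell^2\to\ell^2$ the unitary operator that multiplication by $e^{i\kappa\hat x\cdot z}$ induces on Fourier coefficients. Thus $T_z^*$ corresponds to multiplication by $e^{-i\kappa\hat x\cdot z}$.

We identify $\mathbb R^2$ with $\mathbb C$ and put $\mathbb C^*=\mathbb C\setminus\{0\}$. With $w=e^{it}$ we have

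$$
e^{-i\kappa\hat x\cdot y}=\exp\Big(-\frac{i\kappa}{2}\Big(\bar y w+\frac yw\Big)\Big), \tag{2.2}
$$

and the right hand side is holomorphic in $w\in\mathbb C^*$.

Bessel functions occur only in Theorem 3.1 (b), whose statement involves them. We use their definition,

$$
J_n(\tau)=\sum_{k=0}^\infty\frac{(-1)^k(\tau/2)^{n+2k}}{k!\,(n+k)!},\qquad J_{-n}=(-1)^nJ_n,\qquad n\ge0, \tag{2.3}
$$

and the Jacobi–Anger expansion (see, e.g., [2, p. 67]), in which $\varphi_y$ is the polar angle of $y$:

$$
e^{-i\kappa\hat x\cdot y}=\sum_{n\in\mathbb Z}(-i)^ne^{-in\varphi_y}J_n(\kappa|y|)e^{int}. \tag{2.4}
$$

## 3 The weighted ℓ¹ characterization of far field patterns

For $s>0$ let $\sigma_0(s)=1$ and

$$
\sigma_n(s)=\min\Big\{1,\ \frac{2}{|n|+2}\Big(\frac{es}{2|n|}\Big)^{|n|}\Big\},\qquad n\ne0.
$$

These are the weights $\sigma_{1,n}(s)$ of [4]. For $|n|\ge es/2$ the minimum equals its second entry. The space $\ell^1_s$ consists of the sequences $a$ with

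$$
\|a\|_{\ell^1_s}=\sum_{n\in\mathbb Z}\frac{|a_n|}{\sigma_n(s)}<\infty .
$$

Since $\sigma_n(s)\le1$, it is contained in $\ell^1\subset\ell^2$. As in [4], we also write

$$
s_n^2(\kappa\rho)=2\pi\kappa^2\int_{B_\rho(0)}J_n^2(\kappa|x|)\,dx .
$$

**Theorem 3.1** ([4, Thm. 3.1]). *Let $0<r<\rho<\infty$, and let $a$ be the sequence of Fourier coefficients of $u^\infty\in L^2(S^1)$.*

*(a) If $u^\infty=\mathcal Ff$ for some $f\in L^1(B_r(0))$, then $a\in\ell^1_{\kappa\rho}$.*

*(b) If $a\in\ell^1_{\kappa\rho}$, then the series*

$$
f(x)=2\pi\kappa^2\sum_{n\in\mathbb Z}\frac{a_n}{s_n^2(\kappa\rho)}\,i^ne^{in\varphi_x}J_n(\kappa|x|),\qquad |x|<\rho, \tag{3.1}
$$

*converges absolutely in $L^2(B_\rho(0))$, hence in $L^1(B_\rho(0))$, and $\mathcal Ff=u^\infty$.*

*Proof.* (a) By (2.1) and (2.2), $u^\infty$ extends to a holomorphic function $U$ on $\mathbb C^*$ with Laurent coefficients $a_n$, and

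$$
|U(w)|\le\|f\|_{L^1}\exp\Big(\frac{\kappa r}{2}\big(|w|+|w|^{-1}\big)\Big).
$$

Let $|n|\ge e\kappa\rho/2$ and $\lambda=2|n|/(\kappa r)$, so that $\lambda>1$. We apply Cauchy's estimate on the circle $|w|=\lambda$ if $n>0$, and on $|w|=1/\lambda$ if $n<0$. This gives

$$
|a_n|\le e^{\kappa r/2}\|f\|_{L^1}\Big(\frac{e\kappa r}{2|n|}\Big)^{|n|}
= e^{\kappa r/2}\|f\|_{L^1}\,\frac{|n|+2}{2}\Big(\frac r\rho\Big)^{|n|}\sigma_n(\kappa\rho).
$$

As $r<\rho$, we obtain $a\in\ell^1_{\kappa\rho}$.

(b) Put $\psi_n(x)=i^ne^{in\varphi_x}J_n(\kappa|x|)$ on $B_\rho(0)$. The terms of (3.1) are $a_n\psi_n/\|\psi_n\|_{L^2}^2$, and their norms are $|a_n|/\|\psi_n\|_{L^2}$.

If $n\ge(\kappa\rho)^2$ and $0\le\tau\le\kappa\rho$, then each term of the alternating series (2.3) is at most half the preceding one in modulus. Hence $J_n(\tau)\ge\frac12(\tau/2)^n/n!$. Integrating the square of this inequality and using Stirling's bound $n!\le e\sqrt n\,(n/e)^n$, we find

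$$
\|\psi_{\pm n}\|_{L^2}\ge\frac{\sqrt\pi\,\rho}{2\sqrt{n+1}}\,\frac{(\kappa\rho/2)^n}{n!}\ge\frac{\sqrt\pi\,\rho}{4e}\,\sigma_n(\kappa\rho).
$$

The finitely many remaining $\psi_n$ are nonzero, so (3.1) converges absolutely in $L^2(B_\rho(0))$. We may therefore insert it into (2.1) and integrate term by term. Since (2.4) gives $\mathcal F\psi_n=\|\psi_n\|_{L^2}^2e^{int}$, the result is $\mathcal Ff=\sum_na_ne^{int}=u^\infty$. ∎

## 4 Recovering the split by weighted ℓ¹ minimization

Let $a$ be the sequence of Fourier coefficients of a superposition $u^\infty=u_1^\infty+\dots+u_m^\infty$. Given centers $z_j$ and radii $\rho_j$, the problem proposed in [4] is

$$
\text{minimize }\ \sum_{j=1}^m\|b_j\|_{\ell^1_{\kappa\rho_j}}\qquad\text{subject to}\qquad\sum_{j=1}^mT_{z_j}^*b_j=a. \tag{4.1}
$$

We call $[b_1,\dots,b_m]\in\ell^1_{\kappa\rho_1}\times\dots\times\ell^1_{\kappa\rho_m}$ *admissible* if it satisfies the constraint. The following statement allows $L^1$ sources, and so includes the $L^2$ sources of [4].

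**Proposition 4.1** ([4, Prop. 4.1]). *For $j=1,\dots,m$ let $0<r_j<\rho_j$ and $u_j^\infty=\mathcal Ff_j$ with $f_j\in L^1(B_{r_j}(z_j))$. Assume that the closed balls $\overline{B_{\rho_j}(z_j)}$ are pairwise disjoint. Then there is exactly one admissible family $[b_1^\dagger,\dots,b_m^\dagger]$. It is therefore the unique solution of (4.1), and it satisfies*

$$
u_j^\infty(\hat x)=\sum_{n\in\mathbb Z}(T_{z_j}^*b_j^\dagger)_n\,e^{int},\qquad j=1,\dots,m. \tag{4.2}
$$

Uniqueness will follow from one lemma.

**Lemma 4.2.** *Let the closed disks $\overline{B_{R_j}(c_j)}\subset\mathbb C$, $j=1,\dots,m$, be pairwise disjoint, where $R_j>0$. Let $h_j$ be holomorphic on $\mathbb C^*$ with $|h_j(w)|\le Ce^{R_j|w|}$ for $|w|\ge1$ and some constant $C$. If*

$$
\sum_{j=1}^me^{c_jw}h_j(w)=0,\qquad w\in\mathbb C^*, \tag{4.3}
$$

*then $h_1=\dots=h_m=0$.*

*Proof.* We first compute the Laplace transform of $h_j$ on $[1,\infty)$. Expand

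$$
e^{-pw}h_j(w)=\sum_{n\in\mathbb Z}g_{j,n}(p)\,w^{n-1},\qquad 
g_{j,n}(p)=\frac1{2\pi i}\oint_{|w|=1}e^{-pw}h_j(w)\,w^{-n}\,dw .
$$

The functions $g_{j,n}$ are entire. For real $p>R_j$ we write $\int_1^\infty=\int_1^{1/p}+\int_{1/p}^\infty$, integrate termwise in the first part, and substitute $w=\tau/p$ in the second. This yields

$$
\int_1^\infty e^{-pw}h_j(w)\,dw=A_j(p)-g_{j,0}(p)\log p, \tag{4.4}
$$

where

$$
A_j(p)=\sum_{n\ne0}g_{j,n}(p)\,\frac{p^{-n}-1}{n}+\frac1p\int_1^\infty e^{-\tau}h_j(\tau/p)\,d\tau .
$$

This formula defines a single-valued holomorphic function on all of $\{|p|>R_j\}$. Indeed, uniformly on compact subsets of this region, Cauchy's estimate gives $g_{j,n}(p)=O(M^{-|n|})$ for every $M>1$, and the last integrand is $O(e^{-(1-R_j/|p|)\tau})$. By the identity theorem, (4.4) holds whenever $\operatorname{Re}p>R_j$, with the principal logarithm.

Now multiply (4.3) by $e^{-\zeta w}$ and integrate over $[1,\infty)$. For $\operatorname{Re}\zeta>\max_j(\operatorname{Re}c_j+R_j)$ we obtain

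$$
\sum_{j=1}^mA_j(\zeta-c_j)=\sum_{j=1}^mg_{j,0}(\zeta-c_j)\log(\zeta-c_j). \tag{4.5}
$$

The left hand side is holomorphic on the connected open set $\Omega=\mathbb C\setminus\bigcup_j\overline{B_{R_j}(c_j)}$. Fix $l$, and choose a circle around $c_l$ of radius slightly larger than $R_l$, so that all other disks lie outside it. Continue (4.5) analytically along a path in $\Omega$ from $\zeta$ to this circle, once around the circle counterclockwise, and back along the same path. The term $\log(\zeta-c_l)$ increases by $2\pi i$, while every other function in (4.5) returns to its initial value. Hence $g_{l,0}(\zeta-c_l)=0$ on a half-plane, and so $g_{l,0}\equiv0$.

Differentiating $g_{l,0}$ at $p=0$ gives $\oint_{|w|=1} w^kh_l(w)\,dw=0$ for all $k\ge0$. In other words, the Laurent series of $h_l$ contains no negative powers. For every $N\in\mathbb N$ the functions $w^{-N}h_1,\dots,w^{-N}h_m$ also satisfy the hypotheses, so the Laurent series of $w^{-N}h_l$ contains no negative powers either. Thus $h_l=0$. ∎

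*Proof of Proposition 4.1.* Let $b_j^\dagger$ be the sequence of Fourier coefficients of $e^{i\kappa\hat x\cdot z_j}u_j^\infty$. Then (4.2) and the constraint in (4.1) hold. This function is radiated by $f_j(\cdot+z_j)\in L^1(B_{r_j}(0))$, so $b_j^\dagger\in\ell^1_{\kappa\rho_j}$ by Theorem 3.1 (a). Thus $[b_1^\dagger,\dots,b_m^\dagger]$ is admissible.

Next let $[b_1,\dots,b_m]$ be the difference of two admissible families. For $s,\lambda>0$ and $n\neq0$, the inequality $e\xi\le e^\xi$ with $\xi=s\lambda/(2|n|)$ shows that $\sigma_n(s)\lambda^{|n|}\le e^{s\lambda/2}$, and this is also true for $n=0$. Consequently,

$$
\sum_{n\in\mathbb Z}|b_{j,n}w^n|\le\|b_j\|_{\ell^1_{\kappa\rho_j}}\exp\Big(\frac{\kappa\rho_j}{2}\max\{|w|,|w|^{-1}\}\Big),\qquad w\in\mathbb C^*. \tag{4.6}
$$

Set

$$
h_j(w)=e^{-i\kappa z_j/(2w)}\sum_{n\in\mathbb Z}b_{j,n}w^n,\qquad c_j=-\frac{i\kappa\bar z_j}{2},\qquad R_j=\frac{\kappa\rho_j}{2}.
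$$

By (4.6), $h_j$ is holomorphic on $\mathbb C^*$ and satisfies the growth bound of Lemma 4.2. The closed disks are disjoint, because $|c_j-c_l|=\kappa|z_j-z_l|/2>R_j+R_l$ for $j\ne l$. Finally, by (2.2), the equation $\sum_jT_{z_j}^*b_j=0$ says that (4.3) holds on the unit circle, and hence on $\mathbb C^*$. The lemma gives $h_j=0$, that is, $b_j=0$ for every $j$. ∎

## Conclusions

We have reproved the weighted ℓ¹ characterization of planar far fields from [4], together with the exactness of weighted ℓ¹ far field splitting when the enlarged balls have disjoint closures. The second result needs only Theorem 3.1 (a) and Lemma 4.2, that is, Cauchy's estimate, the identity theorem, and the period of the logarithm. It does not use Bessel estimates, singular values, a reconstruction of sources, or Rellich's lemma. Like the original statement, it concerns exact data and gives no stability bound. For such bounds under stronger separation assumptions, see [5].
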